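\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{The Limits of Derandomization in Sequential Asymptotic Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the herding model, agents take turns guessing a binary state, each seeing a private binary signal and all earlier guesses. Cheng, Hann-Caruthers and Tamuz showed that when the signals are i.i.d.\ given the state, cooperating agents can learn the state without using random coins.

Does this survive dependence between the signals? We keep the distribution of each signal and vary only their joint law. We construct a joint law under which a randomized protocol learns but \emph{no} deterministic protocol does, even one designed for that law. If the agents know only that the signals are $k$-wise independent given the state, for a fixed $k\ge2$, then deterministic learning is possible. However, the optimal worst-case error of the $n$th agent has order $(\log n)^{-\lfloor k/2\rfloor}$, against $O(\log n/n)$ with private coins. Finally, a deterministic protocol with error $O(n^{-\alpha})$ on i.i.d.\ signals must fail to learn under some pairwise independent law if $\alpha>1/2$, and need not if $\alpha<1/2$.
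\end{abstract}

\section{Introduction}

People who face the same decision often draw on overlapping sources, so their private information is rarely independent. Models of sequential learning usually assume that it is. Agents $1,2,\ldots$ try to match an unknown state $\theta\in\{0,1\}$. Agent $n$ sees a signal $s_n\in\{0,1\}$ and the earlier actions, and then takes an action $a_n\in\{0,1\}$. Given $\theta$, the signals are i.i.d.\ Bernoulli with parameter $q_\theta$, where $0<q_0<q_1<1$.

Selfish agents end up in a herd that may be wrong~\cite{banerjee,bhw}. Cooperating agents can achieve \emph{asymptotic learning}, meaning that the error $e_n=\Pr[a_n\ne\theta]$ tends to zero. It suffices that a sparse random set of them reveal their signals~\cite{acemoglu,peres}. Cheng, Hann-Caruthers and Tamuz~\cite{cht} removed the randomization by letting the signals revealed so far select the next agent to reveal. Their deterministic protocol has polynomially small error.

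It is natural to ask whether this reflects a general principle: can the randomness in the signals always take the place of coins? We show that it cannot. In our theorems $q_0$ and $q_1$ are arbitrary, each signal is still Bernoulli$(q_\theta)$ given $\theta$, and only the joint law changes.

\begin{theorem}
\label{thm:example}
There is a joint law of the signals, giving every finite sequence positive probability in both states, under which a protocol with private coins achieves asymptotic learning and no deterministic protocol does.
\end{theorem}

In Theorem~\ref{thm:example} the protocol may be tailored to the law, but the signals are strongly dependent. We next consider mild dependence whose form the agents do not know. Independence always means independence given $\theta$. Pairwise independence turns out to suffice for deterministic learning, at an exponential cost in time.

\begin{theorem}
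\label{thm:rate}
Fix $k\ge2$. There are $c,C>0$, depending only on $k,q_0,q_1$, such that the following hold.
\begin{enumerate}
\item[(a)] Some deterministic protocol has $e_n\le C(\log n)^{-\lfloor k/2\rfloor}$ for all $n\ge2$, under every $k$-wise independent law.
\item[(b)] For every deterministic protocol there is a $k$-wise independent law under which $e_n\ge c(\log n)^{-\lfloor k/2\rfloor}$ for infinitely many $n$.
\item[(c)] Some protocol with private coins has $e_n\le C\log n/n$ for all $n\ge2$, under every pairwise independent law.
\end{enumerate}
\end{theorem}

Thus no fixed amount of independence lets a deterministic protocol guarantee the polynomial rate of~\cite{cht}. Moreover, a deterministic protocol that is too fast on i.i.d.\ signals can be made to stop learning altogether.

\begin{theorem}
\label{thm:fragile}
Let $\Pi$ be a deterministic protocol, and let $e_n^{\rm iid}$ be its error on i.i.d.\ signals.
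\begin{enumerate}
\item[(a)] If $\sum_n(e_n^{\rm iid})^2<\infty$, then $\Pi$ fails to learn under some pairwise independent law. Conversely, for every $\alpha<1/2$ there is a deterministic protocol with $e_n^{\rm iid}=O(n^{-\alpha})$ that learns under every pairwise independent law.
\item[(b)] Fix $k\ge2$. If $e_n^{\rm iid}=O(n^{-\alpha})$ for some $\alpha>k/(k+1)$, or if $\Pi$ is the protocol of~\cite{cht}, then $\Pi$ fails to learn under some $k$-wise independent law.
\end{enumerate}
\end{theorem}

The difficulty is that \emph{every} late agent has to be accurate. For a given law, coins never help to minimize a finite weighted sum of errors, since one can fix their best outcome. Their role is to spread the cost of revealing over many agents. A deterministic protocol must spread this cost using the signals, and the same signals can be arranged to concentrate it again.

Some questions remain. What is the critical exponent in Theorem~\ref{thm:fragile}(b) for large $k$? And for exactly which known joint laws can learning be derandomized?

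\subsection{Related Work}
The closest work is~\cite{cht}, which assumes i.i.d.\ signals. Our deterministic protocol keeps its idea of using revealed signals as an address. Peres, R\'acz, Sly and Stuhl~\cite{peres} showed that when Bayesian agents are mixed with randomly chosen revealers, the optimal error on symmetric i.i.d.\ signals has order $1/n$, and they found the constant. Sugano~\cite{sugano} recently obtained learning by rational agents on a deterministic network. There too the signals are conditionally independent and decide who supplies new information. We know of no earlier separation between deterministic and randomized protocols in the full-history model.

Our tools come from pseudorandomness and cryptography. The largest probability that $k$-wise independent bits take prescribed values is studied in~\cite{bgp,pyy}. Lemma~\ref{lem:extend} gives a lower bound of this kind for arbitrary events, while preserving a prescribed law on the first coordinates. Combining duality with hypercontractivity to produce $k$-wise independent laws, as in Lemma~\ref{lem:correct}, is a known method~\cite{ah,oz}. The Gaussian rounding in Lemma~\ref{lem:plant} is in the style of Krivine~\cite{krivine}. Our counterexample uses a linear resilient function~\cite{chor} and a pad hidden in a long random string, as in Maurer's cipher~\cite{maurer}.

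\section{Model}

The state $\theta$ is uniform on $\{0,1\}$; another nondegenerate prior would change only the constants. Let $D_\theta$ be the Bernoulli distribution with parameter $q_\theta$. We write
\[
\eps=\min\{q_0,1-q_1\},\qquad \bar q=(q_0+q_1)/2,\qquad [n]=\{1,\ldots,n\}.
\]
A \emph{signal structure} is a pair $\mu=(\mu_0,\mu_1)$ of laws on $\{0,1\}^\NN$, and the signal sequence $s$ is drawn from $\mu_\theta$. The structure is \emph{$k$-wise independent} if under each $\mu_\theta$ any $k$ distinct signals are independent with law $D_\theta$. The i.i.d.\ structure is denoted by $P=(P_0,P_1)$.

A \emph{deterministic protocol} is a sequence of functions $f_n$, with $a_n=f_n(a_1,\ldots,a_{n-1},s_n)$. In a protocol with \emph{private coins}, $f_n$ also receives a random variable seen only by agent $n$. These variables are independent of each other and of $(\theta,s)$.

\begin{definition}[Asymptotic Learning]
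The error of agent $n$ under $\mu$ is
\[
e_n(\mu)=\tfrac12\mu_0(a_n=1)+\tfrac12\mu_1(a_n=0).
\]
A protocol \emph{learns} under $\mu$ if $e_n(\mu)\to0$.
\end{definition}

In a deterministic protocol, agent $n$ is \emph{revealing} if $f_n(a_1,\ldots,a_{n-1},0)\ne f_n(a_1,\ldots,a_{n-1},1)$. Let $R=R(s)$ be the set of revealing agents. Whether $n\in R$ is determined by the earlier actions.

\section{Our Counterexample}
\label{sec:example}

We first record two facts about deterministic protocols that are used throughout.

\medskip
{\bf Fact 1.} The sequences that produce the same first $n$ actions as $s$ are exactly those that agree with $s$ on $R(s)\cap[n]$.

\medskip
{\bf Fact 2.} Suppose that, given $\theta$ and $s_1,\ldots,s_{n-1}$, the signal $s_n$ takes each value with probability at least $\eta$. Then $\Pr[n\in R]\le e_n/\eta$.

\medskip
Fact 1 follows by induction on $n$. Fact 2 holds because one of the two signal values makes a revealing agent err.

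The idea of the example is as follows. Each stage holds a secret bit, and missing one secret makes all later information about $\theta$ useless. To recover the secret the agents must follow one of many \emph{tracks}, and they can afford to follow only a small fraction of them. For every deterministic rule that selects few tracks, there is a \emph{gate} agent whose signal is needed on exactly those tracks. A random track rarely needs any given gate. A deterministic protocol almost always needs its own gate, so that agent must either reveal or let the secret be lost.

Formally, we first define an auxiliary structure $H$. Given $\theta$, let $\xi_1,\xi_2,\ldots$ be independent bits, each equal to $\theta$ with probability $2/3$. A \emph{fresh coin} is a fair bit independent of $\theta$, of these bits, and of all other fresh coins. The secrets $z_1,z_2,\ldots$ are fresh coins.

The agents are divided into consecutive stages $j=1,2,\ldots$. Fix $j$, let $m$ be the number of agents in earlier stages, and put $r=m+j$ and $K=jr$. A \emph{track} is an $r$-element subset of $[K]$, and $\cT$ is the set of tracks. Choose an integer $\ell$ and a finite $\mathbb F_2$-vector space $X$ with
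\begin{equation}
\label{eq:params}
|\cT|\,2^{-\ell}\le2^{-j},\qquad |X|\ge2^j(|\cT|\ell)^2,
\end{equation}
and let $V=X^{\cT\times[\ell]}$. Stage $j$ consists of six consecutive blocks.

\begin{enumerate}
\item \emph{Lottery.} There is one agent for each element of $\cT\times[j]$. Her signal is a fresh coin.
\item \emph{Keys.} There is one agent for each $(i,v)\in[K]\times V$. Her signal is a fresh coin $y_{i,v}$. These signals define \emph{keys} and \emph{pointers},
\[
\kappa_i=\sum_{v\in V}y_{i,v}\,v\in V,\qquad
\pi_{\tau,t}=\sum_{i\in\tau}\kappa_i(\tau,t)\in X\quad(\tau\in\cT,\ t\in[\ell]).
\]
We write $y$ for the string of all signals in the first two blocks.
\item \emph{Haystack.} There is one agent for each $x\in X$. Her signal is a fresh coin $u_x$. The \emph{pad} of track $\tau$ is $p_\tau=\bigoplus_{t\in[\ell]}u_{\pi_{\tau,t}}$.
\item \emph{First broadcast.} The signals are $j$ consecutive copies of $y$.
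\item \emph{Gates.} There is one agent for each function $F$ that maps the possible values of $y$ to subsets of $\cT$ of size at most $2^{-j}|\cT|$. Her signal is a fresh coin $g_F$.
\item \emph{Second broadcast.} The signals are $j$ consecutive copies of the string $((c_\tau)_{\tau\in\cT},o_j)$, where
\[
c_\tau=z_j\oplus p_\tau\oplus\bigoplus_{F:\,\tau\in F(y)}g_F,
\qquad o_j=\xi_j\oplus z_1\oplus\cdots\oplus z_j.
\]
\end{enumerate}
The first broadcast tells the agents which gates they need. It also discloses every key, but by then the haystack has passed, and it is too late to change tracks. Note that the keys are independent and uniform on $V$, so the pointers are independent and uniform on $X$.

Under $H$ each single signal is a fair bit given $\theta$. To obtain the required marginals, let $P'$ be the i.i.d.\ structure with parameters $q'_\theta=(q_\theta-\eps/2)/(1-\eps)$, and note that $0<q_0'<q_1'<1$. Our example is
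\[
\mu_\theta=\eps H_\theta+(1-\eps)P'_\theta .
\]
Under $\mu_\theta$ each signal has law $D_\theta$, and every finite sequence has positive probability. A protocol learns under $\mu$ if and only if it learns under both $H$ and $P'$. So Theorem~\ref{thm:example} follows from Lemmas~\ref{lem:coins} and~\ref{lem:nodet}.

\begin{lemma}
\label{lem:coins}
There is a protocol with private coins that learns under both $H$ and $P'$.
\end{lemma}
\begin{proof}
The agents keep a public guess, initially $0$, and play it unless instructed otherwise. Suppose the lottery of stage $j$ has $N$ agents. If none of them has yet departed from the guess, the $t$th does so with probability $1/(N-t+1)$. Exactly one departs. Her position announces a uniform pair $(\tau,b)\in\cT\times[j]$, independent of the signals.

The following agents then play their signals: the key agents $(i,v)$ with $i\in\tau$, the haystack agents $\pi_{\tau,1},\ldots,\pi_{\tau,\ell}$, the gates $F$ with $\tau\in F(y)$, and the $b$th copy in each broadcast. Each of them can tell from the history that she is selected. Under $H$ their actions disclose $z_j$ and $o_j$, and so by induction $\xi_j$. The guess is then updated to the majority of $\xi_1,\ldots,\xi_j$.

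Under $H$, a given lottery agent departs with probability at most $1/j$. A given key or broadcast agent is selected with probability $1/j$, a haystack agent with probability at most $\ell/|X|\le2^{-j}$, and a gate with probability at most $2^{-j}$. The guess is correct with probability tending to one, so the protocol learns under $H$.

We add one rule. If a disclosed key signal ever differs from its disclosed copy, the remaining agents start afresh with the protocol of Lemma~\ref{lem:random} below, for the parameters $q_0',q_1'$. Under $H$ this never happens. Under $P'$ it happens in each stage with conditional probability bounded away from zero, and hence eventually almost surely. The later signals are still i.i.d., so the protocol learns under $P'$.
\end{proof}

\begin{lemma}
\label{lem:nodet}
No deterministic protocol learns under $H$.
\end{lemma}

Suppose that some deterministic protocol does. By Fact 2 we can fix a stage $j\ge7$ in which every key, haystack and gate agent is revealing with probability at most $1/100$. Let $w\in\{0,1\}^m$ denote the signals of the earlier stages. Say that key $i$ is \emph{held} if at least half of the agents $(i,v)$, $v\in V$, are revealing. The set of held keys is a function $A(w,y)$. Define
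\[
F^*(y)=\{\tau\in\cT:\ \tau\subseteq A(w',y)\text{ for some }w'\in\{0,1\}^m\text{ with }|A(w',y)|\le K/2\}.
\]
A set of at most $K/2$ keys contains at most a $2^{-r}$ fraction of the tracks. Hence $|F^*(y)|\le2^{m-r}|\cT|=2^{-j}|\cT|$, and $F^*$ is one of the gates.

\begin{lemma}
\label{lem:good}
Let $G$ be the event that in stage $j$:
\begin{enumerate}
\item[(i)] the gate $F^*$ is not revealing;
\item[(ii)] all the pointers are distinct;
\item[(iii)] every track $\tau\notin F^*(y)$ has a pointer to a haystack agent who is not revealing.
\end{enumerate}
Then $\Pr[G]\ge1/2$.
\end{lemma}
\begin{proof}
Condition (i) fails with probability at most $1/100$, and (ii) with probability at most $2^{-j}$ by~\eqref{eq:params}.

Let $A=A(w,y)$, and let $B\subseteq X$ be the set of revealing haystack agents. If $|A|>K/2$, then at least a quarter of the key agents are revealing. So Markov's inequality gives $\Pr[|A|>K/2]\le4/100$, and similarly $\Pr[|B|>|X|/2]\le2/100$.

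Condition on $w$ and on all actions up to the end of the haystack. This determines $A$ and $B$. By Fact 1, the signals of the key agents who are not revealing remain independent fair bits. If $i\notin A$, the vectors $v$ for which $(i,v)$ is not revealing make up more than half of $V$, and therefore span $V$. So $\kappa_i$ is uniform on $V$ and independent of the other keys. It follows that for each track $\tau\not\subseteq A$, the $\ell$ pointers of $\tau$ are independent and uniform. If $|B|\le|X|/2$, they all lie in $B$ with probability at most $2^{-\ell}$. A union bound over the tracks gives at most $2^{-j}$.

Finally, if $|A|\le K/2$, then every $\tau\notin F^*(y)$ satisfies $\tau\not\subseteq A$. So $\Pr[G]\ge1-7/100-2^{1-j}\ge1/2$.
\end{proof}

We can now complete the argument.

\begin{proof}[Proof of Lemma~\ref{lem:nodet}]
Fix an agent $n$ in a stage $J>j$. Let $\omega$ list $\theta$, the bits $\xi_1,\ldots,\xi_J$, and all fresh coins of the first $J$ stages, including their secrets. For $\omega\in G$, obtain $\omega'$ by flipping:
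\begin{itemize}
\item the state $\theta$ and the bits $\xi_j,\ldots,\xi_J$;
\item the secret $z_j$ and the stage-$j$ coin $g_{F^*}$;
\item for each track $\tau\notin F^*(y)$ of stage $j$, the coin $u_{\pi_{\tau,t}}$, where $t$ is least such that agent $\pi_{\tau,t}$ is not revealing.
\end{itemize}
By (ii) and (iii), the pad $p_\tau$ flips exactly when $\tau\notin F^*(y)$. So in the formula for $c_\tau$, the flip of $z_j$ is cancelled by $p_\tau$ if $\tau\notin F^*(y)$, and by $g_{F^*}$ otherwise. In $o_j,\ldots,o_J$ it is cancelled by the flips of $\xi_j,\ldots,\xi_J$. The only signals that change are therefore those of the gate $F^*$ and of the chosen haystack agents, and none of these agents is revealing.

By Fact 1, $\omega$ and $\omega'$ produce the same actions and the same revealing agents. They also share $w$ and $y$. Hence $\omega'\in G$, and the map is an involution of $G$. Agent $n$ errs at exactly one of $\omega$ and $\omega'$. Their probabilities differ by a factor of at most $2^{j-1}$, since only $\xi_1,\ldots,\xi_{j-1}$ change their agreement with $\theta$. Thus $\Pr[G]\le(1+2^{j-1})e_n(H)$. By Lemma~\ref{lem:good}, $e_n(H)\ge2^{-j-1}$ for all $n$ after stage $j$, a contradiction.
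\end{proof}

\section{Our Protocols for Limited Independence}

With coins, the choice of who reveals is independent of the signals, and Chebyshev's inequality is all that is needed. The next lemma is Theorem~\ref{thm:rate}(c).

\begin{lemma}
\label{lem:random}
There is a protocol with private coins whose error is $O(\log n/n)$, uniformly over pairwise independent structures.
\end{lemma}
\begin{proof}
Block $j\ge0$ consists of the agents $2^j\le n<2^{j+1}$ and has a public guess $b_j$, with $b_0=0$. Let $\rho_j=\min\{1,\Lambda j2^{-j}\}$ for a large constant $\Lambda$. Agent $n$ of block $j$ plays $b_j\oplus s_n$ with probability $\rho_j$, and $b_j$ otherwise. Let $Y_j$ count the actions in the block that differ from $b_j$, and set $b_{j+1}=1$ if and only if $Y_j>\bar q\rho_j2^j$.

Put $\Delta=(q_1-q_0)/4$. By Chebyshev's inequality, the mean signal of the block is within $\Delta$ of $q_\theta$ except with probability $O(2^{-j})$. Given the signals, $Y_j$ is binomial with mean $\rho_j\sum_ns_n$. By the Chernoff bound, if $\Lambda$ is large enough, it differs from this mean by less than $\Delta\rho_j2^j$ except with probability $O(2^{-j})$. So $\Pr[b_{j+1}\ne\theta]=O(2^{-j})$, and an agent of block $j$ errs with probability at most $\rho_j+O(2^{-j})$.
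\end{proof}

Without coins, the choice of sample may be correlated with its contents. We therefore make the samples so long that \emph{all} candidate samples are likely to be accurate at once.

Formally, fix an integer $M\ge2$. Block $j\ge0$ consists of $2^{Mj}$ \emph{windows}, indexed by $\{0,1\}^{Mj}$. Each window consists of $M$ \emph{parts} of $2^{(M+1)j}$ agents. At the start of block $j$ the history determines a guess $b_j$ and an address $x_j\in\{0,1\}^{Mj}$, where $b_0=0$ and $x_0$ is empty. The agents of window $x_j$ play their signals, and the rest of the block plays $b_j$.

We then set $b_{j+1}=1$ if and only if the mean signal of window $x_j$ exceeds $\bar q$. The address $x_{j+1}$ is $x_j$ followed by $M$ bits: the first signal of the window, and the parities of the signals in each of its last $M-1$ parts.

Theorem~\ref{thm:rate}(a) and the converse in Theorem~\ref{thm:fragile}(a) follow from Lemma~\ref{lem:windows}, with $M=2$ and with $M$ large, respectively.

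\begin{lemma}
\label{lem:windows}
For each $k\ge2$, this protocol has error $O((\log n)^{-\lfloor k/2\rfloor})$, uniformly over $k$-wise independent structures. Under $P$ its error is $O(n^{-(M-1)/(2M+1)})$.
\end{lemma}
\begin{proof}
Condition on $\theta$. An agent $n$ of block $j$ satisfies $n\le2M\,2^{(2M+1)j}$. She can err only if $b_j\ne\theta$ or if $x_j$ equals the index $x$ of her window.

By Chebyshev's inequality, the mean of a fixed window of block $j-1$ lies on the wrong side of $\bar q$ with probability $O(2^{-(M+1)j})$. A union bound over the windows gives $\Pr[b_j\ne\theta]=O(2^{-j})$.

The event $x_j=x$ determines all earlier addresses. It therefore prescribes values $\sigma_1,\ldots,\sigma_j$ for the signals of $j$ fixed agents $i_1,\ldots,i_j$, the first agents of the corresponding windows. On this event
\[
Z=\sum_{t=1}^j(2\sigma_t-1)(s_{i_t}-q_\theta)\ge\eps j .
\]
Let $d=\lfloor k/2\rfloor$. The moment $\EE Z^{2d}$ is the same as for independent signals, so it is $O(j^d)$. Hence $\Pr[x_j=x]=O(j^{-d})$, which proves the first claim.

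Under $P$, the signals of the selected window are independent of its selection, so no union bound is needed and $\Pr[b_j\ne\theta]=O(2^{-(M+1)j})$. Given the past, the $M-1$ parities from block $t$ are independent, and each takes either value with probability at most $\frac12(1+(1-2\eps)^{2^t})$. Multiplying over $t<j$ gives $\Pr[x_j=x]=O(2^{-(M-1)j})$, which proves the second claim.
\end{proof}

\section{Our Lower Bounds}

Both lower bounds change the law of the signals in one state only. Fix such a state $\theta$, write $q=q_\theta$, and take expectations and norms under $P_\theta$ unless another law is indicated. For finite $S\subset\NN$ put
\[
\chi_S=\prod_{i\in S}\frac{s_i-q}{\sqrt{q(1-q)}},\qquad \hat g(S)=\EE[g\chi_S].
\]
The functions $\chi_S$ are orthonormal, and $|\chi_S|\le\eps^{-|S|/2}$. A law $\nu$ is $k$-wise independent with marginals $D_\theta$ if and only if $\EE_\nu\chi_S=0$ whenever $1\le|S|\le k$. In this section, $k$-wise independent laws always have these marginals.

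We use hypercontractivity in the following form~\cite[Theorem 10.21]{odonnell}. If $g$ is a polynomial of degree at most $l$ in independent bits, each of which takes both values with probability at least $\eps$, then
\begin{equation}
\label{eq:hyper}
\|g\|_p\le(p/\eps)^{l/2}\|g\|_2\qquad\text{for all }p\ge2.
\end{equation}

\begin{lemma}
\label{lem:correct}
Let $I\subseteq\NN$, and let $(c_S)$ be square-summable reals indexed by the sets $S\subseteq I$ with $|S|\le k$. There is a function $h$ of $(s_i)_{i\in I}$ with $\hat h(S)=c_S$ for all these $S$, and $\|h\|_\infty\le(4/\eps)^k(\sum_Sc_S^2)^{1/2}$.
\end{lemma}
\begin{proof}
For $g$ of degree at most $k$, H\"older's inequality $\|g\|_2\le\|g\|_1^{1/3}\|g\|_4^{2/3}$ and~\eqref{eq:hyper} give $\|g\|_2\le(4/\eps)^k\|g\|_1$. So on these polynomials the functional $g\mapsto\sum_Sc_S\hat g(S)$ has norm at most $(4/\eps)^k(\sum_Sc_S^2)^{1/2}$ with respect to $\|\cdot\|_1$. By the Hahn--Banach theorem it extends to $L^1$ with the same bound. The extension is given by some $h\in L^\infty$.
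\end{proof}

\subsection{The optimal rate}

Theorem~\ref{thm:rate}(b) rests on two lemmas. The first says that errors cannot be very rare on i.i.d.\ signals, and is essentially Fact 2 of~\cite{cht}. The second says that limited independence can make any such event much more likely.

\begin{lemma}
\label{lem:diverge}
Every deterministic protocol has $\sum_ne_n(P)=\infty$.
\end{lemma}
\begin{proof}
Otherwise Fact 2 gives $\sum_n\Pr[n\in R]<\infty$, so there are $s$ and $m$ with $R(s)\subseteq[m]$. By Fact 1, all sequences that agree with $s$ on $[m]$ produce the same actions. This set of sequences has probability at least $\eps^m$ in both states, and each action is wrong in one of the states. So $e_n(P)\ge\eps^m/2$ for all $n$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:extend}
There is $c=c(k,\eps)>0$ with the following property. For every $k$-wise independent law $\nu$ on $\{0,1\}^m$ with full support, there is $L_0$ such that whenever $n>m$, $L\ge L_0$, and $E\subseteq\{0,1\}^n$ has $P_\theta(E)\ge e^{-L}$, the law $\nu$ extends to a $k$-wise independent law $\nu'$ on $\{0,1\}^n$ with full support and $\nu'(E)\ge cL^{-k/2}$.
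\end{lemma}
\begin{proof}
Write points as $(x,y)$ with $x\in\{0,1\}^m$. By averaging, there is $x^*$ such that $B=\{y:(x^*,y)\in E\}$ has $P_\theta(B)\ge e^{-L}$. Let $f=\mathbf 1_B/P_\theta(B)$ and $g=\sum_{|T|\le l}\hat f(T)\chi_T$. For $L\ge2$, H\"older's inequality and~\eqref{eq:hyper} give
\[
\|g\|_2^2=\EE[fg]\le P_\theta(B)^{-1/L}\|g\|_L\le e\,(L/\eps)^{l/2}\|g\|_2 .
\]
We use this with $l=k-1$ and $l=k$, and apply Lemma~\ref{lem:correct}. We obtain functions $h_1,h_2$ of $y$ such that, for $|T|\le k$,
\[
\hat h_1(T)=\hat f(T)\mathbf 1_{\{|T|<k\}},\qquad \hat h_2(T)=\hat f(T)\mathbf 1_{\{|T|=k\}},
\]
with $\|h_1\|_\infty\le CL^{(k-1)/2}$ and $\|h_2\|_\infty\le CL^{k/2}$, where $C=C(k,\eps)$. Put $\lambda=L^{-k/2}/(3C)$ and
\[
\nu'(x,y)=P_\theta(y)\Big[\nu(x)\big(1-\lambda h_2(y)\big)+\lambda\mathbf 1_{\{x=x^*\}}\big(f(y)-h_1(y)\big)\Big].
\]
We have $\lambda|h_2|\le1/3$. Also $\lambda|h_1|\le L^{-1/2}/3\le\min_x\nu(x)/3$ once $L_0$ is large. Hence
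\[
\nu'(x,y)\ge P_\theta(y)\big[\nu(x)/3+\lambda\mathbf 1_{\{x=x^*\}}f(y)\big].
\]
So $\nu'$ is positive and $\nu'(E)\ge\lambda$. Moreover,
\[
\sum_y\nu'(x,y)\chi_T(y)=
\begin{cases}
\nu(x)&\text{if }T=\emptyset,\\
0&\text{if }0<|T|<k,\\
\lambda\hat f(T)\big(\mathbf 1_{\{x=x^*\}}-\nu(x)\big)&\text{if }|T|=k.
\end{cases}
\]
The first line shows that $\nu'$ is a probability law extending $\nu$. Now consider $\chi_S(x)\chi_T(y)$ with $1\le|S|+|T|\le k$. Its mean vanishes by the assumption on $\nu$ if $T=\emptyset$, and by the second line if $0<|T|<k$. If $|T|=k$, then $S=\emptyset$, and the third line sums to zero over $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(b)]
By Lemma~\ref{lem:diverge}, there is a state $\theta$ with $P_\theta(a_n\ne\theta)\ge n^{-2}$ for infinitely many $n$. Let $d=\lfloor k/2\rfloor$. Start from $D_\theta$ on the first coordinate, and apply Lemma~\ref{lem:extend} repeatedly with $2d$ in place of $k$. Each time take $E=\{a_n\ne\theta\}$ and $L=2\ln n$ for a sufficiently large such $n$. The resulting laws are consistent. They define a $2d$-wise independent law $\nu$ on $\{0,1\}^\NN$ with $\nu(a_n\ne\theta)\ge c(2\ln n)^{-d}$ for infinitely many $n$. If $k$ is even, take $\mu_\theta=\nu$.

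If $k$ is odd, draw $s$ from $\nu$, and independently replace each $s_i$ by a bit that equals $1$ with probability $q-\eps(s_i-q)\in[0,1]$. The resulting law $\tilde\nu$ has $\EE_{\tilde\nu}\chi_S=(-\eps)^{|S|}\EE_\nu\chi_S$. Therefore $\mu_\theta=(\eps^k\nu+\tilde\nu)/(1+\eps^k)$ is $k$-wise independent, and $\mu_\theta\ge\eps^k\nu/2$.

In both cases we complete the structure with $\mu_{1-\theta}=P_{1-\theta}$.
\end{proof}

\subsection{Fast protocols can be fooled}

To prove Theorem~\ref{thm:fragile}, we arrange that in state $0$, with positive probability, the revealing agents see signals typical of state $1$. If each agent reveals rarely enough, the resulting correlations can be cancelled. Here $\chi_S$ is defined with $q=q_0$.

\begin{lemma}
\label{lem:plant}
Fix a deterministic protocol and an event $G$ with $P_1(G)>0$. Let $\gamma_S=P_1(S\subseteq R\mid G)$ and $\gamma_n=\gamma_{\{n\}}$. Suppose that one of the following holds.
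\begin{enumerate}
\item[(i)] There are numbers $W_n\ge1$ with $|R\cap[n]|\le W_n$ on $G$ and $\sum_n\gamma_n^2W_n^{k-1}<\infty$.
\item[(ii)] $k=2$, $\sum_n\gamma_n^2<\infty$, and there is $B$ with $\sum_{i,j}\gamma_{\{i,j\}}|v_iv_j|\le B\sum_iv_i^2$ for all finitely supported $v$.
\end{enumerate}
Then there is a $k$-wise independent structure under which $\inf_ne_n>0$.
\end{lemma}
\begin{proof}
Draw $s$ from $P_1(\cdot\mid G)$, and replace the signals outside $R(s)$ by independent samples from $D_0$. Let $Q$ be the resulting law. By Fact 1 the replacement changes no action. Each replaced signal contributes a factor of mean zero to $\chi_S$, so
\begin{equation}
\label{eq:coef}
|\EE_Q\chi_S|\le\eps^{-|S|/2}\gamma_S .
\end{equation}
It suffices to find a $k$-wise independent law $\mu_0$ with $\mu_0\ge\lambda Q$ for some $\lambda\in(0,1]$. Indeed, under the structure $(\mu_0,P_1)$ we then have
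\[
2e_n\ge\lambda P_1(a_n=1\mid G)+P_1(a_n=0)\ge\lambda P_1(G).
\]

Call a law $Q'$ \emph{tame} if $\sum_{1\le|S|\le k}(\EE_{Q'}\chi_S)^2<\infty$. For a tame law, Lemma~\ref{lem:correct} gives a bounded $h$ with mean zero and $\hat h(S)=\EE_{Q'}\chi_S$ for $1\le|S|\le k$. For small $t>0$, the measure $(tQ'+(1-th)P_0)/(1+t)$ is then a $k$-wise independent law, and it dominates $tQ'/(1+t)$. So it suffices to find a tame law that dominates a positive multiple of $Q$.

Assume (i). On $G$, the set $R$ has at most $W_n^{k-1}$ subsets of size at most $k$ whose largest element is $n$. Summing over all sets $S$ with $|S|\le k$ and $\max S=n$, we get
\[
\sum_S\gamma_S^2\le\gamma_n\sum_S\gamma_S\le\gamma_n^2W_n^{k-1}.
\]
By~\eqref{eq:coef}, $Q$ itself is tame.

Assume (ii), and let $c_{ij}=\EE_Q\chi_{\{i,j\}}$ for $i\ne j$. Define $\Sigma_{ii}=1$ and $\Sigma_{ij}=-\sin(\frac\pi2tc_{ij})$. By~\eqref{eq:coef} and (ii), for small $t>0$ we have $|tc_{ij}|\le1$ and $\sum_{i\ne j}|\Sigma_{ij}v_iv_j|\le\sum_iv_i^2$. So $\Sigma$ is the covariance of a centered Gaussian sequence $(Z_i)$, and
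\[
\EE[\sgn Z_i\,\sgn Z_j]=\tfrac2\pi\arcsin\Sigma_{ij}=-tc_{ij}.
\]
Given $Z$, draw independent bits with $\Pr[s_i=1]=q_0+\eps\sgn Z_i$, and let $\nu$ be their unconditional law. Then $\EE_\nu\chi_{\{i\}}=0$ and $\EE_\nu\chi_{\{i,j\}}=-t'c_{ij}$, where $t'=t\eps^2/(q_0(1-q_0))$. Under the law $(t'Q+\nu)/(1+t')$, the means of the $\chi_{\{i,j\}}$ vanish, and those of the $\chi_{\{i\}}$ are square-summable by~\eqref{eq:coef}. This law is tame.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fragile}]
Let $\delta_n=P_1(n\in R)$. By Fact 2, $\delta_n\le2e_n^{\rm iid}/\eps$. For any event $G$ of positive probability, $\gamma_n\le\delta_n/P_1(G)$.

For (a), the sum $\sum_{n\in R}\delta_n$ has mean $\sum_n\delta_n^2<\infty$ under $P_1$. Choose $N$ such that $G=\{\sum_{n\in R}\delta_n\le N\}$ has positive probability. By the Cauchy--Schwarz inequality,
\[
\sum_{i,j}\gamma_{\{i,j\}}|v_iv_j|
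=\EE_{P_1}\Big[\Big(\sum_{i\in R}|v_i|\Big)^2\,\Big|\,G\Big]
\le N\,\EE_{P_1}\Big[\sum_{i\in R}\frac{v_i^2}{\delta_i}\,\Big|\,G\Big]
\le\frac N{P_1(G)}\sum_iv_i^2 .
\]
So Lemma~\ref{lem:plant}(ii) applies. The converse was proved in Lemma~\ref{lem:windows}.

For (b), suppose first that $e_n^{\rm iid}=O(n^{-\alpha})$, where we may assume $k/(k+1)<\alpha<1$. Choose $\beta>1-\alpha$ with $2\alpha-(k-1)\beta>1$. The sum $\sum_{n\in R}n^{-\beta}$ has finite mean, so for some $N\ge1$ the event $G$ that it is at most $N$ has positive probability. On $G$ we have $|R\cap[n]|\le Nn^\beta$, and Lemma~\ref{lem:plant}(i) applies.

Finally, consider the protocol of~\cite{cht}. In each level $\{2^{j-1},\ldots,2^j-1\}$, one agent $t_j$ plays her signal. Her position in the level is the binary number formed by $s_{t_1},\ldots,s_{t_{j-1}}$. Every other agent of the level compares with $\bar q$ the mean of these $j-1$ signals and her own.

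Under $P_1$ the signals $s_{t_j}$ are i.i.d.\ with mean $q_1>\bar q$. By the strong law of large numbers, almost surely only finitely many agents other than the $t_j$ are revealing. Choose $J$ such that the event $G$ that none of these lies beyond level $J$ has positive probability. For $n$ in a level $j>J$ we can take $W_n=2^J+j$. Also $\gamma_n\le(1-\eps)^{j-1}/P_1(G)$, and the $\gamma_n$ of that level sum to one. Since $\sum_j(1-\eps)^{j-1}(2^J+j)^{k-1}<\infty$, Lemma~\ref{lem:plant}(i) applies again.
\end{proof}

\end{document}
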